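# A SHORT PROOF OF THE LIMITING ERROR RATE OF SCALE INVARIANT DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short, self-contained proof of the theorem of Li, Wang, Yin and Zheng on the error rate of scale invariant discriminant analysis. The proof rests on an exact identity: after weighting by a power of a determinant, the Wishart matrix inside a regularized inverse quadratic form can be replaced by a single chi-square variable. The Cauchy–Schwarz inequality then removes the weight. No limit theorem of random matrix theory is used, and no approximate equation for a resolvent is derived. We keep the original assumptions, strengthen convergence in probability to almost sure convergence, and restore a factor missing from the published formula.

**Key words and phrases:** Change of measure, dimension effect, discriminant analysis, scale invariant, Wishart distribution.

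## 1. Introduction

The linear discriminant rule of Fisher (1936) deteriorates when the dimension is not small relative to the sample size (Bickel and Levina, 2004). A standard remedy is to add a ridge term to the sample covariance matrix (Friedman, 1989). Dobriban and Wager (2018) found the limiting error of the resulting rule for random means, and Wang and Jiang (2018) found it for deterministic means. Li et al. (2025) treated a version that does not depend on the units of the features.

Specifically, let $x_{i,j}\sim N(u_i,\Sigma)$, $i=1,2$, $j=1,\dots,n_i$, be independent vectors in $\mathbb R^p$, with class averages $\bar x_1,\bar x_2$. Put $n=n_1+n_2$, $N=n-2$ and

$$
S_n=\frac1N\sum_{i=1}^2\sum_{j=1}^{n_i}(x_{i,j}-\bar x_i)(x_{i,j}-\bar x_i)^{\top},\qquad D_n=\operatorname{diag}(S_n).
$$

For $\lambda>0$, scale invariant discriminant analysis (SIDA) assigns $x$ to the first class when

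$$
\Big(x-\frac{\bar x_1+\bar x_2}{2}\Big)^{\top}\hat\beta>0,\qquad \hat\beta=(S_n+\lambda D_n)^{-1}(\bar x_1-\bar x_2). \tag{1.1}
$$

The main theorem of Li et al. (2025) gives the limiting error of (1.1) when $p$, $n_1$ and $n_2$ grow proportionally. Their proof replaces $D_n$ by its mean, using a lemma of El Karoui (2009), and then invokes Wang and Jiang (2018). That work in turn builds on the Marčenko–Pastur theorem, on trace limits such as those of Ledoit and Péché (2011) and Chen et al. (2011), and on the analysis of quadratic forms by El Karoui and Kösters (2011).

Other routes are available. The resolvent estimates of Stark and Dörnemann (2026), obtained from leave-one-out expansions and averaging bounds, supply the required matrix limits well beyond the Gaussian case. For Gaussian data one can use integration by parts and the Poincaré inequality (Pastur and Shcherbina, 2011). Short arguments for traces are given by Yaskov (2016) and Benaych-Georges (2022). These methods show that resolvent statistics concentrate, derive approximate equations for them, and control the remainders. We replace that program by an exact reduction to a one-dimensional density.

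Several of our ingredients have precedents.

- Gaussian integral representations of resolvents underlie the nonrigorous replica method (Edwards and Jones, 1976; Bun et al., 2016). Its annealed version (Potters and Bouchaud, 2020) is the closest in spirit to our argument.
- The total mass case of our identity is a duality of the kind surveyed by Forrester (2025). Dereziński, Liang and Mahoney (2020) used a different determinantal weight to obtain exact expectations in regression.
- We bound the cost of the weight by the rotation argument of Maurey and Pisier (Pisier, 1986), which we reproduce.
- We obtain a squared inverse by perturbing the ridge matrix, as El Karoui and Kösters (2011) did.

To our knowledge, the new step is to use the weighted identity at the level of distributions and then remove the weight.

Section 2 states the results and explains a necessary correction to the published formula. Section 3 discusses the method. The Appendix contains all proofs.

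## 2. Scale Invariant Discriminant Analysis

With equal priors, the error rate of (1.1) given the training data is

$$
\mathcal R_n=\frac12\sum_{i=1}^2\Phi\left\{\frac{(-1)^i(2u_i-\bar x_1-\bar x_2)^{\top}\hat\beta}{2\sqrt{\hat\beta^{\top}\Sigma\hat\beta}}\right\}, \tag{2.1}
$$

where $\Phi$ is the standard normal distribution function. It is determined by quadratic forms in

$$
A_n=\Sigma^{1/2}(S_n+\lambda D_n)^{-1}\Sigma^{1/2}
$$

and in $A_n^2$. After standardization, $A_n$ is close to $(W+T)^{-1}$, where $NW$ is a standard Wishart matrix and $T$ is deterministic.

Our starting point is that, for each fixed $x$, the variable $x^{\top}Wx$ has the law of $\xi\|x\|^2$ with $\xi\sim\chi^2_N/N$. The expectation of a Gaussian integral over $x$ is therefore the same for $W$ as for the scalar matrix $\xi I$. Lemma 1 in the Appendix turns this observation into an approximation of $(W+T)^{-1}$.

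### 2.1. Main results

Write $\Sigma=\Lambda R\Lambda$, with $\Lambda$ positive diagonal and $R$ a correlation matrix, and let $\mu=\Lambda^{-1}(u_1-u_2)$. As in Li et al. (2025), the Mahalanobis distance $\Delta=(\mu^{\top}R^{-1}\mu)^{1/2}$ is a positive constant, and the following conditions hold as $n\to\infty$.

**(C1)** $p/n_i\to y_i\in(0,\infty)$ for $i=1,2$. Hence $p/N\to y=y_1y_2/(y_1+y_2)$.

**(C2)** The eigenvalues of $R$ lie in $[1/c,c]$ for a constant $c>1$, and their empirical distribution converges weakly to $G$.

**(C3)** For every $t\ge0$ and $k=1,2$, $\ \Delta^{-2}\mu^{\top}(R+tI)^{-k}\mu\to f_k(t)$.

The limits are expressed through the Stieltjes transform $m_0$ of the Marčenko–Pastur distribution on $[0,\infty)$ with parameters $(y,G)$. Its defining equation is

$$
m_0(z)=\int\frac{dG(r)}{r[1-y-yzm_0(z)]-z},\qquad \Im z>0. \tag{2.2}
$$

Set $a=1-y[1-\lambda m_0(-\lambda)]$, which we show to be positive, and

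$$
h_1=\frac{1-\lambda m_0(-\lambda)}{a},\qquad
h_2=\frac{1-\lambda m_0(-\lambda)}{a^3}-\frac{\lambda m_0(-\lambda)-\lambda^2m_0'(-\lambda)}{a^4}.
$$

**Theorem 1.** *Assume (C1) and (C2). For every $\lambda>0$ and $k=1,2$, we have $p^{-1}\operatorname{tr}(A_n^k)\to h_k$ almost surely.*

**Theorem 2.** *Assume (C1)–(C3). For every $\lambda>0$,*

$$
\mathcal R_n\xrightarrow{a.s.}\frac12\sum_{i=1}^2\Phi\left[-\frac{H_1\Delta^2+(-1)^i(y_1-y_2)h_1}{2\sqrt{H_2\Delta^2+(y_1+y_2)h_2}}\right], \tag{2.3}
$$

*where, with $t=\lambda/a$,*

$$
H_1=\frac{f_1(t)}{a},\qquad H_2=\big\{(1+yh_1)^2+yh_2\big\}\big\{f_1(t)-tf_2(t)\big\}.
$$

Theorem 2 of Li et al. (2025) is printed with $f_2(t)$ in place of

$$
f_1(t)-tf_2(t)=\lim_{n\to\infty}\Delta^{-2}\mu^{\top}R\,(R+tI)^{-2}\mu. \tag{2.4}
$$

That is, a factor $R$ is missing from their definition of $f_2$. The quantity (2.4) is the one in Theorem 3.1 of Wang and Jiang (2018), to which their proof reduces, so (2.3) is also the limit that their argument yields. Example 2 shows that the formula as printed is false in general.

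### 2.2. Bias correction

Let $\widehat R=D_n^{-1/2}S_nD_n^{-1/2}$ and $d_n=1-p^{-1}\operatorname{tr}(\widehat R/\lambda+I)^{-1}$. To offset unequal sample sizes, Li et al. (2025) add

$$
\hat\alpha=\Big(\frac{p}{2n_1}-\frac{p}{2n_2}\Big)\frac{d_n}{1-(p/N)d_n}
$$

to the score in (1.1). Our proof also gives their limit for the error rate $\mathcal R_n^c$ of this rule, with the same correction to $H_2$.

**Proposition 1.** *Assume (C1)–(C3). For every $\lambda>0$,*

$$
\mathcal R_n^c\xrightarrow{a.s.}\Phi\left[-\frac{H_1\Delta^2}{2\sqrt{H_2\Delta^2+(y_1+y_2)h_2}}\right].
$$

### 2.3. Examples

**Example 1.** If $\Sigma$ is diagonal, then $R=I$ and $f_k(t)=(1+t)^{-k}$. Thus $f_1(t)-tf_2(t)=f_2(t)$, and the correction does not affect the examples of Li et al. (2025).

**Example 2.** Let $n_1=n_2$, and let $R$ be block diagonal with $2\times2$ blocks of correlation $1/2$. Take $\mu$ in the eigenspace of $r=3/2$, with $\|\mu\|^2=r\Delta^2$. Then (C2) and (C3) hold, and

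$$
f_1(t)=\frac r{r+t},\qquad f_2(t)=\frac r{(r+t)^2},\qquad f_1(t)-tf_2(t)=\frac32f_2(t).
$$

The printed limit is therefore strictly smaller than (2.3).

Its failure can also be seen without Theorem 2. As $y_1=y_2\to0$, we have $a\to1$, while $h_1$ and $h_2$ stay bounded because $0\le\lambda^2m_0'(-\lambda)\le\lambda m_0(-\lambda)\le1$. The printed limit then tends to $\Phi(-\sqrt{3/2}\,\Delta/2)$, which is below the Bayes error $\Phi(-\Delta/2)$. The limit (2.3) tends to the Bayes error.

## 3. Discussions

The random matrix content of the proof lies in Lemma 1. Its proof uses a Gaussian integral, a gradient bound for a log-determinant, and a tail bound for an explicit density on the line. The Marčenko–Pastur equation appears as the equation for the mode of that density.

The lemma identifies the center of a quadratic form and proves concentration about it at the same time, so the mean and the fluctuations need no separate treatment. Since the bound is exponential, traces and almost sure convergence follow from a union bound. The same scalar tail bound also controls $D_n$.

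The exact identity uses normality, which is part of the model of Li et al. (2025). It does not replace resolvent methods for non-Gaussian populations.

## Appendix

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $W=Z^{\top}Z/N$, where $Z$ is an $N\times p$ matrix of independent $N(0,1)$ entries. For a deterministic positive definite $p\times p$ matrix $T$, put

$$
\psi_T(b)=b-1+\frac bN\operatorname{tr}(bI+T)^{-1},\qquad b\ge0.
$$

Since $\psi_T(0)=-1$ and $\psi_T'\ge1$, this function has a unique zero $a_T$, and $a_T\in(0,1]$.

**Lemma 1.** *For every unit vector $v$ and $0<\varepsilon\le1$,*

$$
P\Big(\big|v^{\top}(W+T)^{-1}v-v^{\top}(a_TI+T)^{-1}v\big|>\varepsilon\|T^{-1}\|^2\Big)\le2\exp\Big(\frac{\operatorname{tr}T^{-1}}N-\frac{N\varepsilon^2}{32}\Big).
$$

**Proof.** For positive semidefinite $M$, let

$$
w(M)=\det(M+T)^{-1/2},\qquad q(M)=v^{\top}(M+T)^{-1}v.
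$$

*Step 1: an exact identity.* By the formula for the Gaussian characteristic function, for $\omega\ge0$,

$$
w(M)e^{-\omega q(M)}=(2\pi)^{-p/2}\int_{\mathbb R^p}\cos\big(\sqrt{2\omega}\,v^{\top}x\big)\,e^{-x^{\top}Tx/2}\,e^{-x^{\top}Mx/2}\,dx.
$$

Let $\xi\sim\chi_N^2/N$. For fixed $x$, the variable $x^{\top}Wx=\|Zx\|^2/N$ has the law of $x^{\top}(\xi I)x$. Fubini's theorem gives

$$
E\big[w(W)e^{-\omega q(W)}\big]=E\big[w(\xi I)e^{-\omega q(\xi I)}\big].
$$

In particular, $Ew(W)=Ew(\xi I)$. A finite measure on $[0,\infty)$ is determined by its Laplace transform. Hence, for every Borel set $U$,

$$
E\big[w(W)1\{q(W)\in U\}\big]=E[w(W)]\;P\big(q(\eta I)\in U\big), \tag{A.1}
$$

where $\eta$ has the law of $\xi$ weighted by $w(\xi I)$. Explicitly, the density of $\eta$ is proportional to

$$
b^{N/2-1}e^{-Nb/2}\det(bI+T)^{-1/2},\qquad b>0.
$$

*Step 2: removing the weight.* Put $F(Z)=-\log w(W)$, $Q=(W+T)^{-1}$ and $K=N^{-1}\operatorname{tr}T^{-1}$. Then $\nabla F=ZQ/N$, so

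$$
\|\nabla F\|_F^2=N^{-1}\operatorname{tr}(QWQ)\le N^{-1}\operatorname{tr}Q\le K.
$$

Let $Z'$ be an independent copy of $Z$, and let $Z_\phi=Z\sin\phi+Z'\cos\phi$. For each $\phi$, the matrix $Z_\phi$ and its derivative $\dot Z_\phi$ are independent standard Gaussian matrices. Applying Jensen's inequality to $F(Z)-F(Z')=\int_0^{\pi/2}\langle\nabla F(Z_\phi),\dot Z_\phi\rangle\,d\phi$, and then conditioning on $Z_\phi$, we get

$$
E[w(W)^{-1}]\,E[w(W)]=Ee^{F(Z)-F(Z')}\le\frac2\pi\int_0^{\pi/2}Ee^{\frac\pi2\langle\nabla F(Z_\phi),\dot Z_\phi\rangle}d\phi\le e^{\pi^2K/8}\le e^{2K}.
$$

By the Cauchy–Schwarz inequality and (A.1),

$$
P\big(q(W)\in U\big)^2\le E[w(W)^{-1}]\,E\big[w(W)1\{q(W)\in U\}\big]\le e^{2K}P\big(q(\eta I)\in U\big). \tag{A.2}
$$

*Step 3: the scalar variable.* The density $f$ of $\log\eta$ satisfies

$$
(\log f)'(x)=-\frac N2\psi_T(e^x).
$$

For $x\ge x_0=\log(a_T+\varepsilon/2)$, this derivative is at most $-N\varepsilon/4$, so $f(x+\varepsilon/4)\le e^{-N\varepsilon^2/16}f(x)$. Also $\log(a_T+\varepsilon)\ge x_0+\varepsilon/4$, because $a_T+\varepsilon\le2$. Therefore

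$$
P(\eta>a_T+\varepsilon)\le\int_{x_0}^\infty f(x+\varepsilon/4)\,dx\le e^{-N\varepsilon^2/16}.
$$

The event $\eta<a_T-\varepsilon$ is empty unless $\varepsilon<a_T$. In that case the same argument applies to the left of $\log(a_T-\varepsilon/2)$, with the shift $-\varepsilon/4$. Thus

$$
P(|\eta-a_T|>\varepsilon)\le2e^{-N\varepsilon^2/16}. \tag{A.3}
$$

Finally, $|q(\eta I)-q(a_TI)|\le|\eta-a_T|\,\|T^{-1}\|^2$. The lemma follows from (A.2) and (A.3) with $U=\{x:|x-q(a_TI)|>\varepsilon\|T^{-1}\|^2\}$. $\square$

With the determinant omitted and $b-1$ in place of $\psi_T(b)$, Step 3 also gives the usual chi-square bound

$$
P(|\xi-1|>\varepsilon)\le2e^{-N\varepsilon^2/16},\qquad 0<\varepsilon\le1. \tag{A.4}
$$

### A.1. Proofs of Theorems 1 and 2

*Step 1: standardization.* Multiplying all observations by $\Lambda^{-1}$ leaves the error rates, $\widehat R$ and $\operatorname{tr}A_n^k=\operatorname{tr}\{\Sigma(S_n+\lambda D_n)^{-1}\}^k$ unchanged. We may thus assume $\Sigma=R$. By normal sampling theory, $W=R^{-1/2}S_nR^{-1/2}$ has the law used in Lemma 1 and is independent of $(\bar x_1,\bar x_2)$. Put

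$$
T=\lambda R^{-1},\qquad \widehat T=\lambda R^{-1/2}D_nR^{-1/2},\qquad B_s=(W+T+sI)^{-1},\qquad M_b=(bI+T)^{-1}.
$$

For $s,b\ge0$, the norms of $B_s$ and $M_b$ are at most $\kappa=c/\lambda$.

Each diagonal entry of $D_n$ has the law of $\xi$. By (A.4), a union bound and the Borel–Cantelli lemma, $\|\widehat T-T\|\le\lambda c\|D_n-I\|\to0$ almost surely. Since $A_n^{-1}-B_0^{-1}=\widehat T-T$ and $\|B_0\|\le\kappa$, it follows that

$$
\|A_n^k-B_0^k\|\xrightarrow{a.s.}0,\qquad k=1,2. \tag{A.5}
$$

*Step 2: the constants.* This step only rewrites $h_1$ and $h_2$. As a function of $\lambda>0$, the number $a$ is smooth and tends to $1$ at infinity. Wherever $a\ge0$, letting $z\to-\lambda$ in (2.2) gives $m_0(-\lambda)=\int(ar+\lambda)^{-1}dG(r)$. If $a=0$, this forces $m_0(-\lambda)=1/\lambda$ and hence $a=1$, a contradiction. So $a>0$ for all $\lambda$. With

$$
g(b)=\int\frac r{br+\lambda}\,dG(r),
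$$

the same equation reads $1-\lambda m_0(-\lambda)=ag(a)$. Therefore

$$
h_1=g(a),\qquad a\{1+yg(a)\}=1. \tag{A.6}
$$

Define

$$
s(b)=b-\frac1{1+yg(b)},\qquad \theta=1+ya^2h_2.
$$

The function $b\{1+yg(b)\}$ is strictly increasing, so $s(a)=0$ and $s(b)>0$ for $b>a$. We claim that

$$
\theta s'(a)=1,\qquad h_2=-\theta g'(a). \tag{A.7}
$$

Let $\dot a=da/d\lambda=y\{m_0(-\lambda)-\lambda m_0'(-\lambda)\}$ and $J=\int r(ar+\lambda)^{-2}dG(r)$. The definition of $h_2$, and the identity $\lambda J=g(a)+ag'(a)$ together with (A.6), give respectively

$$
a^2\theta=a-\lambda\dot a,\qquad s'(a)=1+ya^2g'(a)=a(1+y\lambda J).
$$

Differentiating the second equation of (A.6) in $\lambda$ gives $\dot a=yJ(a-\lambda\dot a)$, that is, $(a-\lambda\dot a)(1+y\lambda J)=a$. Hence $\theta s'(a)=1$. It follows that $ya^2h_2=\theta-1=-ya^2\theta g'(a)$, which completes the proof of (A.7).

*Step 3: the inverse and its square.* Write $X_n\simeq Y_n$ if

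$$
\frac1p\sum_{j=1}^pv_{n,j}^{\top}(X_n-Y_n)v_{n,j}\xrightarrow{a.s.}0
$$

for each deterministic array of vectors $v_{n,j}$ with uniformly bounded norms. This covers normalized traces and, on taking all $p$ vectors equal, single quadratic forms.

Fix $b\ge a$ and let $s=s(b)$, so that $b-s>0$. By (C2), $p^{-1}\operatorname{tr}M_b\to g(b)$, and so

$$
\psi_{T+sI}(b-s)=(b-s)\big(1+N^{-1}\operatorname{tr}M_b\big)-1\to0.
$$

Because $\psi_{T+sI}'\ge1$, the zero $a_{T+sI}$ converges to $b-s$. Apply Lemma 1 to $T+sI$, noting that $N^{-1}\operatorname{tr}(T+sI)^{-1}\le\kappa p/N$ is bounded. A union bound over the $p$ vectors and the Borel–Cantelli lemma give

$$
B_{s(b)}\simeq M_b,\qquad\text{and in particular}\qquad B_0\simeq M_a.
$$

For $b>a$, subtract these two relations. Since $B_0-B_s=sB_0B_s$ and $M_a-M_b=(b-a)M_aM_b$, we get

$$
B_0B_{s(b)}\simeq\frac{b-a}{s(b)}M_aM_b.
$$

For every $n$,

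$$
\|B_0^2-B_0B_{s(b)}\|\le s(b)\kappa^3,\qquad\|M_a^2-M_aM_b\|\le(b-a)\kappa^3.
$$

Now let $b\downarrow a$ along a sequence. Then $s(b)\to0$ and, by (A.7), $(b-a)/s(b)\to\theta$. Thus $B_0^2\simeq\theta M_a^2$. Together with (A.5), this proves

$$
A_n\simeq M_a,\qquad A_n^2\simeq\theta M_a^2. \tag{A.8}
$$

By (C2), $p^{-1}\operatorname{tr}M_a\to g(a)$ and $p^{-1}\operatorname{tr}M_a^2\to-g'(a)$. Theorem 1 now follows from (A.6)–(A.8).

Next let $\tilde u=R^{-1/2}\mu$, so that $\|\tilde u\|=\Delta$. With $t=\lambda/a$,

$$
\tilde u^{\top}M_a\tilde u=a^{-1}\mu^{\top}(R+tI)^{-1}\mu,\qquad
\tilde u^{\top}M_a^2\tilde u=a^{-2}\mu^{\top}R(R+tI)^{-2}\mu.
$$

By (A.6), $\theta/a^2=(1+yh_1)^2+yh_2$. Hence (C3), (2.4) and (A.8) yield

$$
\tilde u^{\top}A_n^k\tilde u\xrightarrow{a.s.}H_k\Delta^2,\qquad k=1,2. \tag{A.9}
$$

*Step 4: the sample means.* Consider $\zeta=\gamma\tilde u+\tau_nz$, where $\gamma\in\{0,1\}$, $p\tau_n^2\to\rho<\infty$, and $z\sim N(0,I)$ is independent of $W$. For $M\in\{I,B_0,B_0^2\}$,

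$$
\zeta^{\top}M\zeta-\gamma\tilde u^{\top}M\tilde u-\tau_n^2\operatorname{tr}M
=2\gamma\tau_n\tilde u^{\top}Mz+\tau_n^2(z^{\top}Mz-\operatorname{tr}M).
$$

Condition on $W$. The first term on the right is a centered Gaussian variable with variance $O(p^{-1})$. In an eigenbasis of $M$, the second is $\tau_n^2$ times a sum of $p$ independent centered variables with bounded fourth moments. Both terms thus have fourth moment $O(p^{-2})$, uniformly in $W$, and tend to zero almost surely.

The case $M=I$ shows that $\|\zeta\|$ is almost surely bounded, so (A.5) lets us replace $B_0^k$ by $A_n^k$. By Theorem 1 and (A.9),

$$
\zeta^{\top}A_n^k\zeta\xrightarrow{a.s.}\gamma H_k\Delta^2+\rho h_k,\qquad k=1,2. \tag{A.10}
$$

Write $\bar x_i=u_i+R^{1/2}e_i$, where the vectors $e_i\sim N(0,I/n_i)$ are independent of each other and of $W$. Then $R^{1/2}\hat\beta=A_n(\tilde u+e_1-e_2)$. Applying (A.10) to the two numerators and the variance in (2.1), we obtain, almost surely,

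$$
\begin{aligned}
-(2u_1-\bar x_1-\bar x_2)^{\top}\hat\beta&=e_1^{\top}A_ne_1-(\tilde u-e_2)^{\top}A_n(\tilde u-e_2)\to-H_1\Delta^2+(y_1-y_2)h_1,\\
(2u_2-\bar x_1-\bar x_2)^{\top}\hat\beta&=e_2^{\top}A_ne_2-(\tilde u+e_1)^{\top}A_n(\tilde u+e_1)\to-H_1\Delta^2-(y_1-y_2)h_1,\\
\hat\beta^{\top}R\hat\beta&=(\tilde u+e_1-e_2)^{\top}A_n^2(\tilde u+e_1-e_2)\to H_2\Delta^2+(y_1+y_2)h_2.
\end{aligned}
$$

The last limit is positive, since $H_2\ge0$ by (A.9) and $h_2\ge h_1^2>0$ by Theorem 1 and (A.6). Continuity of $\Phi$ gives (2.3). $\square$

### A.2. Proof of Proposition 1

We have $1-d_n=p^{-1}\operatorname{tr}\{\lambda D_n(S_n+\lambda D_n)^{-1}\}=p^{-1}\operatorname{tr}(\widehat TA_n)$. Use $\|\widehat T-T\|\to0$, and apply (A.8) with the columns of $T^{1/2}$ as the vectors $v_{n,j}$. Almost surely,

$$
d_n=1-p^{-1}\operatorname{tr}(TM_a)+o(1)=a\,p^{-1}\operatorname{tr}M_a+o(1)\to ah_1.
$$

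By (A.6), $1-yah_1=a$, so $2\hat\alpha\to(y_1-y_2)h_1$. The correction adds $(-1)^i2\hat\alpha$ to the $i$th numerator of (2.1) and leaves the denominator unchanged. By Step 4 of Section A.1, both numerators then converge to $-H_1\Delta^2$. $\square$
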